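# Personalized Federated Learning: The Optimal Trade-off Between Shared and Local Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradients with respect to the shared and the local parameters are needed to train a strongly convex personalized Federated Learning (FL) model. Hanzely, Zhao and Kolar showed that one method minimizes both counts when only the block condition numbers $\kappa_w,\kappa_\beta$ are known. However, the objective obtained after fine-tuning the local parameters can have a much smaller condition number $\kappa_\phi$. We prove that the two counts then cannot be minimized together, and we determine all achievable pairs up to absolute constants. In units of $\log\epsilon^{-1}$, a budget of $B$ local gradients with $\sqrt{\kappa_\beta}\lesssim B\ll\sqrt{\kappa_\phi\kappa_\beta}$ requires $\Theta(\min\{\sqrt{\kappa_w},\kappa_\phi\kappa_\beta/B\})$ shared gradients. At $B\asymp\sqrt{\kappa_\phi\kappa_\beta}$ this number drops abruptly to $\Theta(\sqrt{\kappa_\phi})$. The lower bound holds for all randomized algorithms, even with identical clients and free communication. It also shows that quadratic objectives can be polynomially easier than general ones.

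## 1 Introduction

Many personalized FL models are trained by solving

$$\min_{w,\beta}\Big\{F(w,\beta):=\frac1M\sum_{m=1}^M f_m(w,\beta_m)\Big\},\tag{1}$$

where $w$ is shared by $M$ clients and $\beta_m$ belongs to client $m$. Hanzely et al. (2023) proposed counting the gradients in $w$ and in $\beta$ separately. They proved a lower bound for each count and showed that accelerated block coordinate descent (ACD-PFL) meets both at once. Kovalev et al. (2022) later obtained the same pair of rates deterministically.

These rates measure the smoothness in $w$ with the local parameters frozen. The shared model, on the other hand, only has to minimize the *fine-tuned objective*

$$\phi(w):=\min_\beta F(w,\beta),$$

which can be far smoother. This difference explains the one objective for which Hanzely et al. (2023) miss the best known communication complexity (see Section 2).

One can exploit the smoothness of $\phi$ by re-optimizing $\beta$ before every step in $w$, as in Gladin et al. (2021) and Mishchenko et al. (2023). The inner and outer iteration counts then multiply. It is natural to hope that warm starts, truncated inner loops or single-loop methods could avoid this product. We determine how much any such technique can gain.

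### 1.1 Contributions

**The full trade-off.** We characterize the achievable pairs of gradient counts up to absolute constants, including the dependence on the accuracy (Table 1). The lower bound needs no span assumption and no bound on the queries.

| Budget $B$ for $\nabla_\beta$ | Optimal number of $\nabla_w$ | Attained by |
|---|---|---|
| $B\ll\sqrt{\kappa_\beta}$ | no finite number suffices | |
| $\sqrt{\kappa_\beta}\lesssim B\ll\sqrt{\kappa_\phi\kappa_\beta}$ | $\min\{\sqrt{\kappa_w},\ \kappa_\phi\kappa_\beta/B\}$ | Algorithm 1 |
| $B\gtrsim\sqrt{\kappa_\phi\kappa_\beta}$ | $\sqrt{\kappa_\phi}$ | Algorithm 2 |

*Table 1: Minimax complexity of (1) in units of $\log\epsilon^{-1}$. Only absolute constants are ignored.*

**The gain is often all or nothing.** Suppose that $\kappa_w\le\kappa_\phi\kappa_\beta$, which holds whenever $\kappa_w\le\kappa_\beta$. Any method that improves on the shared-gradient count of ACD-PFL by more than a constant factor must then pay the entire local cost of nested minimization. For example, if $\kappa_w=\kappa_\beta=\kappa$ and $\kappa_\phi=\sqrt\kappa$, the only efficient pairs are $(\kappa^{1/2},\kappa^{1/2})$ and $(\kappa^{1/4},\kappa^{3/4})$.

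**New optimal rates.** For larger $\kappa_w$, part of the frontier is a hyperbola. ACD-PFL attains it with a stepsize that does not depend on $\kappa_w$. We also give a nested method with no extra logarithmic factor.

**Quadratics are not the worst case.** At the smallest local budget, quadratics need $O(\sqrt{\kappa_\phi\kappa_\beta})$ shared gradients, while general objectives can need $\Omega(\kappa_\phi\sqrt{\kappa_\beta})$.

### 1.2 Assumptions and Notations

The first assumption is that of Hanzely et al. (2023).

**Assumption 1.** $F$ is jointly $\mu$-strongly convex with $\mu>0$. Each $f_m$ is differentiable, jointly convex, $L^w$-smooth in $w$ and $(ML^\beta)$-smooth in $\beta_m$.

**Assumption 2.** $\phi$ is $L^\phi$-smooth, where $\mu\le L^\phi\le L^w$.

Assumption 1 implies Assumption 2 with $L^\phi=L^w$, so we only refine the original class.

**Notations.** We set $\kappa_w=L^w/\mu$, $\kappa_\beta=L^\beta/\mu$, $\kappa_\phi=L^\phi/\mu$ and $\ell_\epsilon=\log\epsilon^{-1}$. Dividing the objective by $\mu$, we take $\mu=1$ from Section 3 onward. We write $\beta^*(w)$ for the minimizer of $F(w,\cdot)$ and recall that $\nabla\phi(w)=\nabla_wF(w,\beta^*(w))$. Unmarked norms are Euclidean or spectral.

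Section 2 gives examples, Section 3 proves the lower bound, and Section 4 presents the matching methods. The lemmas are proved in the Appendix.

## 2 Personalized FL Objectives

**Multi-task FL and implicit MAML.** Let
$$f_m(w,\beta_m)=f'_m(\beta_m)+\tfrac\lambda2\|M^{-1/2}w-\beta_m\|^2,$$
where $f'_m$ is $L'$-smooth and $\mu'$-strongly convex and $\lambda\ge2\mu'$. Lemma 2 of Hanzely et al. (2023) gives $\mu=\mu'/(3M)$ and $\kappa_w=3\lambda/\mu'$. Here $\phi$ is an average of Moreau envelopes, so we can take $\kappa_\phi=3\min\{\lambda,L'\}/\mu'$.

Thus $\sqrt{\kappa_\phi}\,\ell_\epsilon$ is the optimal communication complexity found by Hanzely et al. (2020) with tailored methods. The guarantee for ACD-PFL misses it when $\lambda\gg L'$. Algorithm 2 attains it without using the form of the penalty.

**Residual models.** Let $f_m=l_m(P_mw+\beta_m)+\frac\nu2(\|w\|^2+\|\beta_m\|^2)$ with smooth convex $l_m$. Minimizing over $\beta_m$ again gives a Moreau envelope, so $L^\phi\le\nu(1+\max_m\|P_m\|^2)$. Unlike $L^w$, this bound does not grow with the smoothness constants of the losses.

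## 3 Lower Complexity Bounds

**Oracle.** In a *$w$-call*, the algorithm picks a point $(w_m,\beta_m)$ for each client and receives all $M$ vectors $\nabla_wf_m(w_m,\beta_m)$. A *$\beta$-call* is defined likewise. Communication and memory are free. Queries, stopping and output may be any measurable functions of earlier answers and a random seed.

Fix $M$ and the three condition numbers. A pair $(N_w,N_\beta)$ is *$\epsilon$-achievable* if some algorithm, on every instance in every dimension, makes at most $N_w$ $w$-calls and $N_\beta$ $\beta$-calls in expectation and returns $(\hat w,\hat\beta)$ with
$$\mathbb E F(\hat w,\hat\beta)-F^*\le\epsilon\,(F(0)-F^*).$$
Define the nonincreasing function

$$\Gamma(B):=\begin{cases}\infty,&B<\sqrt{\kappa_\beta},\\ \min\{\sqrt{\kappa_w},\ \kappa_\phi\kappa_\beta/B\},&\sqrt{\kappa_\beta}\le B<\sqrt{\kappa_\phi\kappa_\beta},\\ \sqrt{\kappa_\phi},&B\ge\sqrt{\kappa_\phi\kappa_\beta}.\end{cases}$$

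**Theorem 1.** *There is an absolute constant $C$ such that, for all $M\ge1$, $\kappa_w\ge\kappa_\phi\ge C$, $\kappa_\beta\ge C$ and $\epsilon\le10^{-7}$, every $\epsilon$-achievable pair satisfies*
$$N_w\ \ge\ C^{-1}\,\Gamma(CN_\beta/\ell_\epsilon)\,\ell_\epsilon .$$

For $\kappa_\phi=\kappa_w$, this gives the two full-gradient bounds of Hanzely et al. (2023). Their hard instance is separable in $w$ and $\beta$, so it cannot exhibit a trade-off.

Product lower bounds are known for bilevel problems with different inner and outer objectives (Ji and Liang, 2023). They do not transfer to (1), which can always be solved with $O((\sqrt{\kappa_w}+\sqrt{\kappa_\beta})\ell_\epsilon)$ calls in total. Podlipnova et al. (2026) showed that quadratics are not the hardest saddle-point problems. In their setting, the optimal counts of the individual oracles are still attained simultaneously.

Theorem 1 follows from a statement about a single function.

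**Theorem 2.** *Let $W,T\ge1$ be powers of two, $D=\max\{W,T\}$, $1\le\Lambda\le T^2$, $M\ge1$ and $\epsilon\le10^{-7}$. There is a family of $1$-strongly convex functions $f(w,\beta)$ on $\mathbb R^d\times\mathbb R^d$, with $d$ polynomial in $M,D,\epsilon^{-1}$, such that:*

1. *Each $f$ is $514W^2$-smooth in $w$, $52\Lambda$-smooth in $\beta$, and jointly $(514W^2+52\Lambda)$-smooth. The function $\min_\beta f(\cdot,\beta)$ is $(1090DT/\Lambda)$-smooth.*
2. *Suppose an algorithm queries $M$ points per call and outputs $M$ points. If their expected average suboptimality is at most $\epsilon(f(0)-f^*)$ on every member of the family, then its worst-case expected numbers of calls satisfy*
$$\frac{N_w}{W}+\frac{N_\beta}{T}\ \ge\ \frac{\ell_\epsilon}{32}.\tag{2}$$

### 3.1 The Hard Objective

We start from the maximum of shifted linear functions of Nemirovski and Yudin (1983), smoothed in the spirit of Guzmán and Nemirovski (2015) and Drori and Taylor (2022). A norm term disables large queries, as in Diakonikolas and Guzmán (2020). We add two ingredients. Both blocks can advance along the same chain, at different speeds. In addition, a switch smooths the objective in $w$ only where $\beta$ has been tuned.

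**Positions.** Put $p=D/W$, $s=D/T$ and $J=\lfloor\ell_\epsilon/4\rfloor$, and let
$$a=\sqrt{32D},\quad b=\sqrt{\Lambda/T},\quad Y=a+b+1,\quad R=Y^2+2,\quad \eta=\frac{2^{-J}}{100D}.$$
A *position* is a pair $(j,r)$ with $0\le j\le J$ and $r\in[D]$. We identify it with the integer $jD+r$.

Split $[D]$ into consecutive groups $I_1,\dots,I_T$ of size $s$, and let $i(r)$ be the index of the group containing $r$. For $x\in\mathbb R^D$ define
$$n_i(x)=\sum_{r\in I_i}x_r,\qquad (Ax)_t=\frac1p\sum_{r\in[D]:\ t\le r<t+p}x_r\quad(2-p\le t\le D).$$
The columns of $A$ sum to one and its rows sum to at most one. We have
$$\|A\|\le1,\qquad \|Ax\|^2\ge\frac{\|x\|_1^2}{2D}\ \text{ for }x\ge0,\qquad (A^\top A)_{rr'}=\frac{(p-|r-r'|)_+}{p^2}.\tag{3}$$

**The switch.** Let $K=\{(x,\tau)\in\mathbb R^s\times\mathbb R:\|x\|\le\tau\}$. For $x\in\mathbb R^s$ with coordinate sum $n$, and for $h\in\mathbb R$, let
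$$\rho(x,h)=\tfrac12(n-h)^2+\tfrac12\operatorname{dist}^2\big((x,4h-3n),K\big).$$
For $x\in\mathbb R^D$ and $h\in\mathbb R^T$, let
$$Q(x)=\frac{p^2\|Ax\|^2}{32D}+\frac{\|n(x)\|^2}{32T},\qquad \Phi(x,h)=Q(x)+\frac{b^2}{34}\sum_{i=1}^T\rho(x_{I_i},h_i).$$
The function $\Phi$ is nonnegative, convex, continuously differentiable and positively homogeneous of degree two.

**The objective.** Let $U=[U_0,\dots,U_J]$ and $V=[V_0,\dots,V_J]$ each have orthonormal columns in $\mathbb R^d$. The columns of $U_j$ are indexed by $2-p\le t\le D$, and those of $V_j$ by $i\in[T]$. For $z=(w,\beta)$, write $u_j=aU_j^\top w$ and $v_j=bV_j^\top\beta$.

Let $\Xi$ be the compact convex set of tuples $\xi=(y,x_0,h_0,\dots,x_J,h_J)$ with $y=(y_w,y_\beta)\in\mathbb R^{2d}$, $x_j\ge0$, $0\le h_j\le n(x_j)$, and
$$\frac{\|y\|}Y+\sum_{j\ge0}\|x_j\|_1\le1,\qquad \sum_{j\ge l}\|x_j\|_1\le2^{-l}\quad(1\le l\le J).\tag{4}$$
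With $c_r=1-\frac r{8D}-\frac{i(r)}{8T}$, define
$$\mathcal L(z,\xi)=\langle y,z\rangle-\tfrac12\|y\|^2+\sum_{j=0}^J\Big[\langle2^{-j}c-A^\top u_j,x_j\rangle-\langle v_j,h_j\rangle-\Phi(x_j,h_j)\Big],$$
$$f(z)=\tfrac12\|z\|^2+\max_{\xi\in\Xi}\mathcal L(z,\xi).$$
The family in Theorem 2 is indexed by $(U,V)$. Each $f$ is $1$-strongly convex, with $f(z)\ge\frac12\|z\|^2$ and $f(0)\le1$. Hence $f(0)-f^*\le1$, and the minimizer satisfies $\|z^*\|\le\sqrt2$.

One can think of $x$ as a load that occupies the first position the algorithm has not yet acted on. On a group where $\beta$ is untouched, $h\approx n$ and $\rho$ has almost no effect. When $\beta$ is optimal, $h\le n/2$, and there $\rho$ is strongly convex in $x$. This makes the fine-tuned objective smooth.

**Lemma 1.** *The vectors $y,Ax_j,h_j$ are the same for all maximizers of $\mathcal L(z,\cdot)$, and*
$$\nabla f(z)=z+y-\Big(a\sum_jU_jAx_j,\ b\sum_jV_jh_j\Big).\tag{5}$$
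*Part 1 of Theorem 2 holds.*

Call a position $(j,r)$ *quiet* at $z$ if $|(A^\top u_j)_r|\le\eta$ and $|v_{j,i(r)}|\le\eta$.

**Lemma 2.** *If all positions from $\pi$ onward are quiet at $z$, every maximizer has $x_{j,r}=0$ at all positions after $\pi$. If $\|z\|\ge R$, every maximizer has $x_j=0$ for all $j$.*

**Lemma 3.** *Let $\Pi z=(U_J^\top w,V_J^\top\beta)$. Then $\|\Pi z^*\|\ge2^{-J}/10$.*

### 3.2 Proof of Theorem 2

Part 1 is in Lemma 1. For Part 2, draw $U$ and $V$ independently and uniformly, following Woodworth and Srebro (2016). Our gradients do depend on small hidden coordinates, so we disclose those coordinates and use conditional rotation invariance, as in lower bounds for matrix-vector queries (Braverman et al., 2020).

**Truncation.** Fix the random seed. Stop the algorithm, with output zero, before any call that would make
$$\frac{\#\,w\text{-calls}}{W}+\frac{\#\,\beta\text{-calls}}{T}>J.$$
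The truncated algorithm produces at most $N=M(JD+1)$ points, including its outputs.

**Simulation.** Say that column $t$ of $U_j$ *touches* the positions $(j,r)$ with $t\le r<t+p$. Column $i$ of $V_j$ touches those with $r\in I_i$.

A simulator keeps a counter $\pi=1$, a set of released columns, and two orthonormal lists $S,S'$. The set and the lists start empty. Let $H$ be the span of $S$ and the released columns of $U$.

It processes each queried or output point $(w,\beta)$ in turn. If $w\notin H$, it normalizes the component of $w$ orthogonal to $H$ to a unit vector $e$, appends $e$ to $S$, and records $U^\top e$. It does the same with $\beta$, $S'$ and $V$.

After processing the points of a $w$-call, the simulator:

- releases and records every column of $U$ that touches a position $\le\pi$;
- answers with the $w$-part of (5), with unreleased columns replaced by zero;
- increases $\pi$ by $p$.

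A $\beta$-call is handled in the same way, using $V$ and increasing $\pi$ by $s$.

The records determine $U^\top w$ and $V^\top\beta$, and hence $y,Ax_j,h_j$. So all answers and queries are functions of the records. Between calls, released columns touch only positions before $\pi$. Truncation ensures $\pi\le JD+1$, so no column of $U_J$ or $V_J$ is ever released.

**Unreleased columns stay hidden.** Given the records, the law of $(U,V)$ is invariant under $U\mapsto OU$ for every orthogonal $O$ fixing $H$ pointwise. This holds initially. It persists because the set of $(U,V)$ consistent with a new record is invariant under every $O$ that fixes the updated $H$.

Each of $U,V$ has at most $D'=2(J+1)D$ columns. Every new direction $e\perp H$ therefore satisfies $\mathbb E\|U^\top e\|^2\le D'/(d-N-D')$. The same holds for $V$. Viewing the final lists as matrices, we get
$$\mathbb E\big[\|U^\top S\|_F^2+\|V^\top S'\|_F^2\big]\le\frac{2ND'}{d-N-D'}.$$
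Let $\delta=\eta/(2RY)$, and choose $d$ so that the right side is at most $\delta^2/10$. With probability at least $0.9$, both $\|U^\top S\|\le\delta$ and $\|V^\top S'\|\le\delta$. We work on this event.

A processed point has the form $w=U_{\rm rel}\zeta+S\chi$, where $U_{\rm rel}$ contains the columns released before it was processed. Then
$$\|w\|^2\ge\|\zeta\|^2+\|\chi\|^2-2\delta\|\zeta\|\|\chi\|\ge(1-\delta^2)\|\chi\|^2.$$
The remaining columns $U_{\rm hid}$ thus satisfy
$$\|U_{\rm hid}^\top w\|=\|U_{\rm hid}^\top S\chi\|\le2\delta\|w\|,\qquad\text{and likewise}\quad\|V_{\rm hid}^\top\beta\|\le2\delta\|\beta\|.\tag{6}$$

If a query has norm at most $R$, then (6) makes all positions from $\pi$ onward quiet. By Lemma 2, the load vanishes after $\pi$ for every query, whatever its norm. Since $0\le h_j\le n(x_j)$, the columns that the simulator replaces by zero have zero coefficients in (5). By induction, the simulated run equals the true truncated run.

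**The output.** If an output $\hat z$ has norm at most $R$, then $\|\Pi\hat z\|\le\eta$ by (6). Lemma 3 gives $\|\hat z-z^*\|\ge2^{-J}/20$. The same bound holds if $\|\hat z\|>R$, because $\|z^*\|\le\sqrt2$. So every output has suboptimality at least $4^{-J}/800$.

Suppose (2) fails. Since $\ell_\epsilon/32\le J/4$, Markov's inequality shows that truncation occurs with probability at most $1/4$ over the seed and $(U,V)$. The expected error of the original algorithm is then at least
$$4^{-J}/1600\ \ge\ \sqrt\epsilon/1600\ >\ \epsilon.$$
This contradicts its guarantee, since $f(0)-f^*\le1$. ∎

### 3.3 Proof of Theorem 1

We take $C=10^{10}$ and make no attempt to optimize it.

**Each count separately.** Apply Theorem 2 with $W=T$ and $\Lambda=T^2$, so that $f$ is jointly $566T^2$-smooth. Place both arguments of $f$ in one block of (1), using a scalar for the other block:
$$f_m=f(w)+\tfrac M2\beta_m^2\qquad\text{or}\qquad f_m=\tfrac12w^2+f(\sqrt M\beta_m).$$
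In the first case, take the largest $T$ with $566T^2\le\kappa_\phi$. In the second, take the largest $T$ with $566T^2\le\kappa_\beta$. Both assumptions then hold.

Calls to the scalar block carry no information. A call to the other block is simulated by one call of each type to $f$. Hence (2) gives
$$N_w\ge\sqrt{\kappa_\phi}\,\ell_\epsilon/3072,\qquad N_\beta\ge\sqrt{\kappa_\beta}\,\ell_\epsilon/3072.$$
Put $B=CN_\beta/\ell_\epsilon$. The second bound shows that $B\ge\sqrt{\kappa_\beta}$. The first proves the theorem if $B\ge\sqrt{\kappa_\phi\kappa_\beta}$.

**The trade-off.** Now let $\sqrt{\kappa_\beta}\le B<\sqrt{\kappa_\phi\kappa_\beta}$ and $\Lambda=\kappa_\beta/52$. Let $T$ be the smallest power of two that is at least $\max\{\sqrt\Lambda,B/1000\}$. Let $W$ be the largest power of two that is at most $\Gamma(B)/60000$. We have $W\ge1$ because $\Gamma(B)\ge\sqrt{\kappa_\phi}\ge10^5$.

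Then $514W^2\le\kappa_w$ and $T\le B$. Moreover,
$$TW\le\frac{\kappa_\phi\kappa_\beta}{60000},\qquad T^2\le\max\Big\{\frac{\kappa_\beta}{13},\frac{4B^2}{10^6}\Big\}\le\frac{\kappa_\phi\kappa_\beta}{60000},$$
so $1090DT/\Lambda\le\kappa_\phi$.

Give every client the loss $f_m(w,\beta_m)=f(w,\sqrt M\beta_m)$. Assumptions 1 and 2 hold. The error in $F$ is the average error in $f$ of the points $(\hat w,\sqrt M\hat\beta_m)$, so (2) applies. Since $N_\beta/T\le1000\ell_\epsilon/C\le\ell_\epsilon/64$, we get $N_w\ge W\ell_\epsilon/64\ge\Gamma(B)\ell_\epsilon/C$. ∎

## 4 Minimax Optimal Methods

We now match Theorem 1 for every budget. Both methods use only partial gradients of $F$, which is $\kappa_w$-smooth in $w$ and $\kappa_\beta$-smooth in $\beta$. They communicate once per $w$-call.

The key fact is that $\nabla_\beta F$ controls the distance from $\nabla_wF$ to $\nabla\phi$. The usual bound on this distance involves a cross-smoothness constant (Ablin et al., 2020). The one below involves only $\kappa_\phi$.

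**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $(g_w,g_\beta)=\nabla F(w,\beta)$.*

*(a) $\|g_w-\nabla\phi(w)\|\le\sqrt{\kappa_\phi}\|g_\beta\|$, and $\beta^*(\cdot)$ is $\sqrt{\kappa_\phi}$-Lipschitz.*

*(b) If $0<\gamma\le1/(12\kappa_\phi\kappa_\beta)$, then*
$$F(w-\gamma g_w,\beta)\le F(w,\beta)-\tfrac\gamma2\|g_w\|^2+16\gamma\kappa_\phi\|g_\beta\|^2.$$

In this section, $x,y,z$ denote iterates in the $(w,\beta)$-space, and $x^*$ is the minimizer of $F$. Both methods start from $y=z=0$ and repeat
$$x=\frac{y+\theta z}{1+\theta},\qquad\text{compute }y^+\text{ and }\hat g,\qquad z^+=(1-\theta)z+\theta x-\theta\hat g.\tag{7}$$
We use the following form of the standard acceleration argument (Nesterov, 2018).

**Lemma 5.** *Let $\theta\in(0,1)$. Suppose that in each iteration, conditionally on the past, there is a number $\underline F$ with*
$$F(u)\ge\underline F+\langle\mathbb E\hat g,u-x\rangle+\tfrac12\|u-x\|^2\ \ \text{for all }u,\qquad \mathbb E\big[F(y^+)+\tfrac{\theta^2}2\|\hat g\|^2\big]\le\underline F.\tag{8}$$
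*Then $\mathbb EF(y)-F^*\le\epsilon(F(0)-F^*)$ after $\lceil\theta^{-1}\log(2/\epsilon)\rceil$ iterations.*

### 4.1 Accelerated Coordinate Descent

The first method is the two-block accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017) that underlies ACD-PFL.

> **Algorithm 1.** Run (7) with parameters $q,\gamma,\theta$ and the following step.
> - With probability $1-q$, set $g=(\nabla_wF(x),0)$, $y^+=x-\gamma g$ and $\hat g=g/(1-q)$.
> - Otherwise, set $g=(0,\nabla_\beta F(x))$, $y^+=x-g/\kappa_\beta$ and $\hat g=g/q$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and $\epsilon\le1/2$. With suitable parameters, Algorithm 1 achieves:*

*(a) $N_w=O(\sqrt{\kappa_w}\,\ell_\epsilon)$ and $N_\beta=O(\sqrt{\kappa_\beta}\,\ell_\epsilon)$;*

*(b) $N_w=O(\kappa_\phi\kappa_\beta B^{-1}\ell_\epsilon)$ and $N_\beta=O(B\ell_\epsilon)$, for any $B\in[\sqrt{\kappa_\beta},\sqrt{\kappa_\phi\kappa_\beta}]$.*

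Part (a) is due to Hanzely et al. (2023). In part (b), $\gamma$ can far exceed $1/\kappa_w$, so a step in $w$ may increase $F$. The steps in $\beta$ compensate in expectation.

*Proof.* The estimator $\hat g$ is unbiased, so the first condition in (8) holds with $\underline F=F(x)$. With $(g_w,g_\beta)=\nabla F(x)$,
$$\mathbb E\|\hat g\|^2=\frac{\|g_w\|^2}{1-q}+\frac{\|g_\beta\|^2}q.$$

(a) Take $\theta=1/(\sqrt{\kappa_w}+\sqrt{\kappa_\beta})$, $q=\theta\sqrt{\kappa_\beta}$ and $\gamma=1/\kappa_w$. By smoothness,
$$F(x)-\mathbb EF(y^+)\ge\frac{1-q}{2\kappa_w}\|g_w\|^2+\frac q{2\kappa_\beta}\|g_\beta\|^2=\frac{\theta^2}2\mathbb E\|\hat g\|^2.$$

(b) Take
$$q=\frac{B^2}{2\kappa_\phi\kappa_\beta}\in\Big[\frac1{2\kappa_\phi},\frac12\Big],\qquad\gamma=\frac q{64\kappa_\phi\kappa_\beta},\qquad\theta=\frac{\sqrt\gamma}2=\frac{B}{16\sqrt2\,\kappa_\phi\kappa_\beta}.$$
Since $16\gamma\kappa_\phi=q/(4\kappa_\beta)$, Lemma 4(b) gives
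$$F(x)-\mathbb EF(y^+)\ge\frac\gamma4\|g_w\|^2+\frac q{4\kappa_\beta}\|g_\beta\|^2.$$
This is at least $\frac{\theta^2}2\mathbb E\|\hat g\|^2$, because $\frac{\theta^2}{2(1-q)}\le\frac\gamma4$ and $\frac{\theta^2}{2q}=\frac1{512\kappa_\phi\kappa_\beta}\le\frac q{4\kappa_\beta}$.

In both cases Lemma 5 applies. The expected counts are $O((1-q)\ell_\epsilon/\theta)$ and $O(q\ell_\epsilon/\theta)$. ∎

### 4.2 Accelerated Fine-Tuning

We use the following known result (Nesterov et al., 2021, Remark 1; Kim and Fessler, 2021). For a convex $L$-smooth function $\psi$ with a minimizer $\beta^*$, run $k$ accelerated gradient steps from $\beta$ and then $k$ steps of their method OGM-G. The result $\hat\beta$ satisfies $\|\nabla\psi(\hat\beta)\|\le C_0L\|\beta-\beta^*\|/k^2$, with $C_0$ absolute.

Thus $O(\sqrt{\kappa_\beta})$ $\beta$-calls produce a point $\hat\beta=\mathrm{Tune}(w,\beta)$ with
$$\|\nabla_\beta F(w,\hat\beta)\|\le\tfrac19\|\beta-\beta^*(w)\|.\tag{9}$$
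The step coefficients are fixed in advance, so this needs no communication. Kovalev et al. (2022) used the same inner solver to avoid logarithmic overhead.

> **Algorithm 2.** Run (7) with $\theta=1/(3\sqrt{\kappa_\phi})$ and the following step, where $x=(w,\beta)$.
> 1. Set $\hat\beta=\mathrm{Tune}(w,\beta)$ and $(g_w,g_\beta)=\nabla F(w,\hat\beta)$.
> 2. Set $w^+=w-g_w/(2\kappa_\phi)$ and $y^+=(w^+,\mathrm{Tune}(w^+,\hat\beta))$.
> 3. Set $\hat g=(g_w,\ g_\beta+\beta-\hat\beta)$.

**Theorem 4.** *Under Assumptions 1 and 2, for $\epsilon\le1/2$, Algorithm 2 achieves $N_w=O(\sqrt{\kappa_\phi}\,\ell_\epsilon)$ and $N_\beta=O(\sqrt{\kappa_\phi\kappa_\beta}\,\ell_\epsilon)$.*

*Proof.* Let $\sigma=\|\beta-\hat\beta\|$. Strong convexity gives $\|\hat\beta-\beta^*(w)\|\le\|g_\beta\|$, so (9) implies $\|g_\beta\|\le\sigma/8$. The strong convexity inequality at $(w,\hat\beta)$, expanded around $x$, is the first condition in (8) with
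$$\underline F=F(w,\hat\beta)+\langle g_\beta,\beta-\hat\beta\rangle+\tfrac12\sigma^2\ \ge\ \phi(w)+\tfrac38\sigma^2.$$

By Lemma 4(a), $\langle\nabla\phi(w),g_w\rangle\ge\frac12\|g_w\|^2-\frac{\kappa_\phi}2\|g_\beta\|^2$. Smoothness of $\phi$ then gives
$$\phi(w^+)\le\phi(w)-\frac{\|g_w\|^2}{8\kappa_\phi}+\frac{\|g_\beta\|^2}4.$$
The same lemma gives $\|\hat\beta-\beta^*(w^+)\|\le\|g_\beta\|+\|g_w\|/(2\sqrt{\kappa_\phi})$. Therefore, by (9),
$$F(y^+)-\phi(w^+)\le\tfrac12\|\nabla_\beta F(y^+)\|^2\le\frac{\|g_\beta\|^2}{81}+\frac{\|g_w\|^2}{324\kappa_\phi}.$$
Finally, $\frac{\theta^2}2\|\hat g\|^2\le\frac{\|g_w\|^2}{18\kappa_\phi}+\frac9{128}\sigma^2$.

Adding the last three bounds gives $F(y^+)+\frac{\theta^2}2\|\hat g\|^2\le\phi(w)+\sigma^2/8\le\underline F$. Lemma 5 completes the proof. ∎

### 4.3 Consequences

Theorems 3 and 4 show that $(O(\Gamma(B)\ell_\epsilon),O(B\ell_\epsilon))$ is achievable for every $B\ge\sqrt{\kappa_\beta}$. Together with Theorem 1, this establishes Table 1.

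**Corollary 1.** *Under the conditions of Theorem 1, suppose that $\kappa_w\le\kappa_\phi\kappa_\beta$. Every $\epsilon$-achievable pair satisfies*
$$N_w\ge\sqrt{\kappa_w}\,\ell_\epsilon/C\qquad\text{or}\qquad N_\beta\ge\sqrt{\kappa_\phi\kappa_\beta}\,\ell_\epsilon/C.$$

*Proof.* Here $\Gamma(B)\ge\sqrt{\kappa_w}$ for all $B<\sqrt{\kappa_\phi\kappa_\beta}$. ∎

**Corollary 2.** *Let $\kappa_w\ge\kappa_\phi^2\kappa_\beta$, with $\kappa_\phi,\kappa_\beta$ sufficiently large and $\epsilon\le10^{-7}$. With $O(\sqrt{\kappa_\beta}\,\ell_\epsilon)$ $\beta$-calls, general objectives require $\Omega(\kappa_\phi\sqrt{\kappa_\beta}\,\ell_\epsilon)$ $w$-calls. For quadratic objectives, $O(\sqrt{\kappa_\phi\kappa_\beta}\,\ell_\epsilon)$ suffice.*

*Proof.* The first claim follows from Theorem 1. For the second, write $x^*=(w^*,\beta^*)$. Lemma 4(a) gives
$$F(w,\beta^*)-F^*\le\phi(w)-F^*+\tfrac{\kappa_\beta}2\|\beta^*-\beta^*(w)\|^2\le\kappa_\phi\kappa_\beta\|w-w^*\|^2.$$
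A quadratic $F$ is therefore $2\kappa_\phi\kappa_\beta$-smooth in $w$. Apply Theorem 3(a), whose proof uses only the smoothness of $F$. ∎

## 5 Conclusions and Directions for Future Research

When fine-tuning smooths the objective, the shared-gradient count of ACD-PFL can be reduced by a factor of order $\sqrt{\kappa_w/\kappa_\phi}$ and no more. The function $\Gamma$ gives the local cost of every such reduction. This is a worst-case statement about (1) in high dimension, and methods that use the form of a particular objective can do better.

**Communication.** Our lower bound counts gradients. It also counts rounds when every $w$-call requires one, as in split learning. It does not bound rounds when clients can differentiate their own copies of $w$.

**Finite sums.** We treated full local gradients. The corresponding frontier for component gradients is not settled here.

**Deterministic methods.** Our method for the hyperbolic part of the frontier is randomized. We do not know whether this is necessary.

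## Appendix A: Technical Proofs

We use two facts in the first three proofs.

- At a maximizer of $\mathcal L(z,\cdot)$, the vector $y$ is the projection of $z$ onto a ball centered at zero. Hence $y=\vartheta z$ with $\vartheta\in[0,1]$.
- If $x\in\mathbb R^s$ is nonnegative with sum $n$, then $(x,n)\in K$. In particular, $\rho(x,n)=0$.

### A.1 Proof of Lemma 1

Let $G=y-(a\sum_jU_jAx_j,\ b\sum_jV_jh_j)$ be the coefficient of $z$ in $\mathcal L$, and let $\Psi(\xi)=\frac12\|y\|^2+\sum_j\Phi(x_j,h_j)$. Take maximizers at two points, and write $\Delta$ for differences between them. Adding the two first-order optimality conditions gives
$$\langle\Delta G,\Delta z\rangle\ge E:=\langle\Delta\nabla\Psi,\Delta\xi\rangle.\tag{10}$$
The distance terms in $\rho$ are convex, so
$$E\ge\|\Delta y\|^2+\sum_j\Big[\frac{p^2\|A\Delta x_j\|^2}{16D}+\frac{\|n(\Delta x_j)\|^2}{16T}+\frac{b^2}{34}\|n(\Delta x_j)-\Delta h_j\|^2\Big].$$
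Taking $\Delta z=0$ proves the uniqueness claim, and Danskin's theorem gives (5).

**Block smoothness.** By the Cauchy–Schwarz inequality,
$$\|\Delta G_w\|^2\le\Big(1+\frac{16Da^2}{p^2}\Big)E=(1+512W^2)E,$$
$$\|\Delta G_\beta\|^2\le(1+16Tb^2+34)E=(35+16\Lambda)E.$$
Combine these bounds with (10) and $\nabla f=z+G$. They show that $f$ is $(2+512W^2)$-smooth in $w$, $(36+16\Lambda)$-smooth in $\beta$, and jointly $(37+512W^2+16\Lambda)$-smooth. These constants are at most the stated ones.

**Smoothness after fine-tuning.** Let $\beta$ minimize $f(w,\cdot)$. By (5), $(1+\vartheta)\beta=b\sum_jV_jh_j$, so $v_j\ge b^2h_j/2$ coordinatewise.

Consider one group, with variables $x,n,h,v$. We claim that $h\le n/2$. Since $(x,n)\in K$, the distance in $\rho$ is at most $4(n-h)$. The gradient of $\frac12\operatorname{dist}^2(\cdot,K)$ has norm equal to that distance, so $|\partial_h\rho|\le17(n-h)$. If $h>n/2$, then decreasing $h$ is feasible, and optimality gives
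$$v\le-\frac{b^2}{34}\partial_h\rho\le\frac{b^2}2(n-h)<\frac{b^2}2h.$$
This contradiction proves the claim.

It follows that $4h-3n\le-n\le-\|x\|$. Thus $(x,4h-3n)$ lies in the polar cone $-K$, where the gradient of $\frac12\operatorname{dist}^2(\cdot,K)$ is the identity. For two fine-tuned points we therefore have
$$E\ge\|\Delta y\|^2+\frac{b^2}{34}\sum_j\|\Delta x_j\|^2.$$
Using $\|A\|\le1$, we obtain
$$\|\Delta G_w\|^2\le(1+34a^2/b^2)E=(1+1088DT/\Lambda)E.$$
At such points $\Delta G_\beta=-\Delta\beta$, so (10) gives $E\le\langle\Delta G_w,\Delta w\rangle$. The gradient $w+G_w$ of the fine-tuned objective is therefore $(2+1088DT/\Lambda)$-Lipschitz. The claim follows since $\Lambda\le DT$. ∎

### A.2 Proof of Lemma 2

**Prices decrease along the chain.** For $\xi\in\Xi$, define the price of position $(j,r)$ as
$$P_{j,r}=2^{-j}c_r-\partial_rQ(x_j)=2^{-j}c_r-\frac{p^2(A^\top Ax_j)_r}{16D}-\frac{n_{i(r)}(x_j)}{16T}.$$
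By (3) and $\|x_j\|_1\le2^{-j}$, each subtracted term lies in $[0,2^{-j}/16]$. As $c_r\in[3/4,1]$,
$$\tfrac58\,2^{-j}\le P_{j,r}\le2^{-j}.\tag{11}$$

From $r$ to $r+1$, the first subtracted term changes by at most $2^{-j}/(16D)$. The second changes only between groups, and by at most $2^{-j}/(16T)$. By the definition of $c$, the price falls by at least $2^{-j}/(16D)$. From $(j,D)$ to $(j+1,1)$ it falls by at least $2^{-j}/8$, by (11). So each position has a price more than $6\eta$ above every later one.

**Two moves that do not increase $\rho$.** Adding a vector of $K$ to a point cannot increase its distance to $K$. Consider the group containing $(j,r)$.

- To *add* mass $\delta$, increase both $x_{j,r}$ and $h$ by $\delta$. Then $n-h$ is unchanged, and $(x,4h-3n)$ moves by $\delta(e_r,1)\in K$.
- To *remove* mass $\delta\le x_{j,r}$, decrease $x_{j,r}$ by $\delta$ and replace $h$ by $\min\{h,n-\delta\}$. If $h$ is unchanged, then $n-h$ decreases and stays nonnegative, and $(x,4h-3n)$ moves by $\delta(-e_r,3)\in K$. Otherwise $h$ falls by at most $\delta$, and the new value of $\rho$ is zero.

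Both moves preserve $x\ge0$ and $0\le h\le n$. Adding changes $\mathcal L$ by at least
$$\delta\big(P_{j,r}-(A^\top u_j)_r-v_{j,i(r)}\big)-O(\delta^2).\tag{12}$$
Removing changes it by at least $-\delta\big(P_{j,r}+|(A^\top u_j)_r|+|v_{j,i(r)}|\big)-O(\delta^2)$.

**Quiet positions.** Suppose a maximizer has positive mass at a position after $\pi$. Remove a small mass $\delta$ there and add it at $\pi$. Moving mass to an earlier position preserves (4). Both positions are quiet, so $\mathcal L$ increases by at least $(6\eta-4\eta)\delta-O(\delta^2)>0$, a contradiction.

**Large queries.** Let $\|z\|\ge R$, and suppose a maximizer has total mass $\omega=\sum_j\|x_j\|_1>0$. The sum over $j$ in $\mathcal L$ is at most $\omega(1+(a+b)\|z\|)$.

Replace every $(x_j,h_j)$ by zero and $y$ by $Yz/\|z\|$. Since previously $\|y\|\le Y(1-\omega)$, the term $\langle y,z\rangle-\frac12\|y\|^2$ increases by at least $Y\omega(\|z\|-Y)$. The net gain is at least $\omega(\|z\|-Y^2-1)>0$, again a contradiction. ∎

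### A.3 Proof of Lemma 3

Take a maximizer at $z^*$. Setting (5) to zero gives
$$u_j=\frac{a^2Ax_j}{1+\vartheta},\qquad v_j=\frac{b^2h_j}{1+\vartheta}.$$
Scaling $(x_j,h_j)$ down is feasible. By optimality and the homogeneity of $\Phi$,
$$\langle2^{-j}c-A^\top u_j,x_j\rangle\ge\langle v_j,h_j\rangle+2\Phi(x_j,h_j)\ge0.$$
With (3), this yields $2^{-j}\|x_j\|_1\ge\frac{a^2}2\|Ax_j\|^2\ge8\|x_j\|_1^2$. Hence $\|x_j\|_1\le2^{-j}/8$. Also $\|y\|/Y\le\sqrt2/Y<1/2$, so all constraints in (4) are slack.

Adding a small mass at any position $(J,r)$ is therefore feasible. By (11) and (12),
$$(A^\top u_J)_r+v_{J,i(r)}\ge\tfrac58\,2^{-J}\qquad\text{for all }r\in[D].$$
Take the Euclidean norm over $r$, and use $sb^2=D\Lambda/T^2\le D$:
$$\tfrac58\,2^{-J}\sqrt D\le\|u_J\|+\sqrt s\,\|v_J\|\le\sqrt{a^2+sb^2}\,\|\Pi z^*\|\le\sqrt{33D}\,\|\Pi z^*\|.$$
Since $5/(8\sqrt{33})>1/10$, the lemma follows. ∎

### A.4 Proof of Lemma 4

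(a) Write the strong convexity inequality at $(w,\beta)$ and minimize it over the local argument. For every $w'$, this gives
$$\phi(w')\ge\phi(w)+\langle g_w,w'-w\rangle-\tfrac12\|g_\beta\|^2.$$
By Assumption 2,
$$\phi(w')\le\phi(w)+\langle\nabla\phi(w),w'-w\rangle+\tfrac{\kappa_\phi}2\|w'-w\|^2.\tag{13}$$
Choosing $w'=w+(g_w-\nabla\phi(w))/\kappa_\phi$ proves the first claim.

Strong convexity at $(w,\beta^*(w))$ gives
$$\phi(w')\ge\phi(w)+\langle\nabla\phi(w),w'-w\rangle+\tfrac12\|\beta^*(w')-\beta^*(w)\|^2.$$
Comparing this with (13) proves the second claim.

(b) Let $w'=w-\gamma g_w$ and $(g'_w,g'_\beta)=\nabla F(w',\beta)$. Put $t=\gamma\|g_w\|$ and $e=\|g_w'-g_w\|$.

The convex function $F-\langle\nabla F(w,\beta),\cdot\rangle$ is minimized at $(w,\beta)$. A gradient step in the local block from $(w',\beta)$ therefore shows that
$$F(w',\beta)-F(w,\beta)-\langle g_w,w'-w\rangle\ge\frac{\|g'_\beta-g_\beta\|^2}{2\kappa_\beta}.$$
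Adding the same inequality with the two points exchanged gives $\|g_\beta'-g_\beta\|^2\le\kappa_\beta et$.

Applying part (a) at both points, we get
$$e\le\kappa_\phi t+\sqrt{\kappa_\phi}\big(2\|g_\beta\|+\sqrt{\kappa_\beta et}\big)\le\kappa_\phi t+2\sqrt{\kappa_\phi}\|g_\beta\|+\frac e2+\frac{\kappa_\phi\kappa_\beta t}2.$$
Thus $e\le3\kappa_\phi\kappa_\beta t+4\sqrt{\kappa_\phi}\|g_\beta\|\le\frac14\|g_w\|+4\sqrt{\kappa_\phi}\|g_\beta\|$. By convexity and Young's inequality,
$$F(w',\beta)-F(w,\beta)\le-\gamma\langle g'_w,g_w\rangle\le-\gamma\|g_w\|^2+\gamma e\|g_w\|\le-\frac\gamma2\|g_w\|^2+16\gamma\kappa_\phi\|g_\beta\|^2.$$
∎

### A.5 Proof of Lemma 5

Let $\bar z=(1-\theta)z+\theta x$. Since $\theta(z-x)=x-y$, we have $\theta(\bar z-x^*)=\theta(x-x^*)+(1-\theta)(x-y)$. Therefore
$$\tfrac12\mathbb E\|z^+-x^*\|^2=\tfrac12\|\bar z-x^*\|^2+\theta\langle\mathbb E\hat g,x^*-x\rangle+(1-\theta)\langle\mathbb E\hat g,y-x\rangle+\tfrac{\theta^2}2\mathbb E\|\hat g\|^2.$$
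By convexity, $\|\bar z-x^*\|^2\le(1-\theta)\|z-x^*\|^2+\theta\|x-x^*\|^2$. Apply the first condition in (8) at $u=x^*$ and at $u=y$, and then the second condition. This gives
$$\mathbb E\big[F(y^+)-F^*+\tfrac12\|z^+-x^*\|^2\big]\le(1-\theta)\big[F(y)-F^*+\tfrac12\|z-x^*\|^2\big].$$
Initially the bracket on the right is at most $2(F(0)-F^*)$, and the claim follows by iterating. ∎
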